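# Lipschitz Slicers and Applications to Distributional Sliced-Wasserstein

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributional sliced-Wasserstein distance (DSW) optimizes over distributions of directions in $\mathbb R^d$ whose mean absolute cosine is at most $C$. In practice, these distributions are produced by passing uniform directions through a neural network. We ask how large the Lipschitz constant $L$ of that network must be. We show that no map with $L=o(d^{1/4})$ improves asymptotically on the value $\sqrt{2/(\pi d)}$ of plain uniform sampling, and that a map with $L=O(d^{1/4})$ does. For $1/d<C\le d^{-1/2-\varepsilon}$, the smallest possible $L$ has order $\sqrt{C\log d}/(C-1/d)$, and a blockwise softmax attains it. As $C\to0$, recovering a fixed fraction of the distance itself takes $L$ of order $\sqrt{d\log(1/C)}$. The feasibility lower bounds rest on two estimates for the inner product of independent random vectors: a central limit theorem under a Poincaré inequality alone, and a moment comparison under a log-Sobolev inequality.

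## 1 Introduction

Sliced distances compare two probability measures through their one-dimensional projections, for which optimal transport has a closed form. The variants differ in how they choose directions. The sliced-Wasserstein distance draws them uniformly [5], and the max-sliced distance keeps the best one [9]. Later proposals weight directions by their transport cost [15], or optimize a measure under a second-moment constraint [14].

Nguyen, Ho, Pham and Bui [16] introduced DSW, which has two ingredients. The first is the diversity constraint $\mathbb E|\theta^\top\theta'|\le C$ on two independent directions. Its left side is about $\sqrt{2/(\pi d)}$ for the uniform distribution, and can be as small as $1/d$. The second is a reparametrization, in which a direction is generated as $f(\theta)$ with $\theta$ uniform. This loses nothing when $f$ ranges over all Borel maps. In computation, however, $f$ is a neural network. How steep must it be to satisfy the constraint, and to recover the distance?

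Two lines of work come closest to this question. The first derives lower bounds on Lipschitz constants from isoperimetry, for interpolation [6] and for generators of multimodal distributions [17, 18]. The diversity constraint prescribes no modes unless $C$ is close to $1/d$. Moreover, concentration applied directly to $f(\theta)^\top f(\theta')$ controls it only at the scale $L/\sqrt d$, which leaves room for large gains with bounded $L$.

The second line studies inner products of independent isotropic log-concave vectors. Jiang, Lee and Vempala [12] derived their asymptotic normality from a bound $O(d^{1/4-\varepsilon})$ on the Kannan–Lovász–Simonovits constant of the whole log-concave class. Liu [13] used Stein kernels, together with estimates of Letwin, to obtain their conjectured rate in $W_2$. These results do not apply here, because the law of $f(\theta)$ is not log-concave. To our knowledge, the question above has not been studied.

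**Our contributions.**

1. We locate the threshold $L\asymp d^{1/4}$ at which a map can first produce directions more diverse than uniform ones. We determine the order of the smallest feasible $L$, including the logarithm, for all $1/d<C\le d^{-1/2-\varepsilon}$. Between these two regimes, our bounds differ by a factor $O(\sqrt{\log d})$.
2. We prove a normal approximation and a moment comparison for inner products that need no log-concavity.
3. We find the order of $L$ needed to recover a fixed fraction of DSW. We also show that a normalized affine layer is asymptotically no more diverse than uniform sampling, whatever its weights.

**Organization.** Section 2 gives background. Section 3 states the results on feasibility and inner products, and Section 4 treats the computation of DSW. Section 5 concludes. Proofs are in the Appendices.

**Notation.** Throughout, $d\ge4$, and $\theta,\theta'$ are independent and uniform on $\mathbb S^{d-1}$ unless another law is indicated. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. The $\ell_1$ and $\ell_\infty$ norms are $|\cdot|_1$ and $|\cdot|_\infty$. For random $H$, $\|H\|_q=(\mathbb E|H|^q)^{1/q}$. The variable $G$ is standard normal, with density $\phi$ and distribution function $\Phi$. The letters $c,K$ denote positive universal constants that may change between occurrences.

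## 2 Background

### 2.1 Distributional sliced-Wasserstein distance

Let $\mu,\nu$ be probability measures on $\mathbb R^d$ with finite $p$-th moments, where $p\ge1$. For a unit vector $v$, let $\Delta(v)$ be the $p$-th power of the Wasserstein distance $W_p$ between their images under $x\mapsto v^\top x$. Let $\mathbb M_C$ be the set of probability measures $\sigma$ on $\mathbb S^{d-1}$ with $\mathbb E_{\theta,\theta'\sim\sigma}|\theta^\top\theta'|\le C$. Following [16],
$$\mathrm{DSW}_p^p(\mu,\nu;C)=\sup_{\sigma\in\mathbb M_C}\int\Delta\,d\sigma .$$
Independent, identically distributed unit vectors $X,Y$ satisfy
$$\mathbb E|X^\top Y|\ge \mathbb E(X^\top Y)^2=|\mathbb EXX^\top|^2\ge 1/d, \tag{1}$$
with equality for the uniform law on an orthonormal basis; see [10]. The uniform law on the sphere has the value [16, Appendix B.1]
$$\bar C_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)}=(1+o(1))\sqrt{\frac{2}{\pi d}},\qquad \bar C_d\le d^{-1/2}.$$

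### 2.2 Poincaré and log-Sobolev inequalities

A random vector $X$ satisfies $\mathrm P(\kappa)$, respectively $\mathrm{LS}(\kappa)$, if for all locally Lipschitz $F$,
$$\operatorname{Var}F(X)\le\kappa\,\mathbb E|\nabla F(X)|^2,\qquad\text{respectively}\qquad \operatorname{Ent}\big(F(X)^2\big)\le2\kappa\,\mathbb E|\nabla F(X)|^2 .$$
Here $|\nabla F|$ is the local Lipschitz constant.

We use the following standard facts [2]. The inequality $\mathrm{LS}(\kappa)$ implies $\mathrm P(\kappa)$. The latter implies that all moments are finite and that $\operatorname{Cov}X\preceq\kappa I$. The uniform law on $\mathbb S^{d-1}$ satisfies $\mathrm{LS}(1/(d-1))$. Hence, if $f$ is $L$-Lipschitz, then
$$f(\theta)\text{ satisfies }\mathrm{LS}(\kappa)\text{ with }\kappa=L^2/(d-1). \tag{2}$$
Under $\mathrm{LS}(\kappa)$, Jensen's inequality gives
$$\mathbb P(F(X)\ne0)\le q\quad\Longrightarrow\quad \log(1/q)\,\mathbb EF(X)^2\le2\kappa\,\mathbb E|\nabla F(X)|^2. \tag{3}$$

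## 3 Lipschitz Slicers

We first determine which values of $C$ a Lipschitz map can reach. We then state the probabilistic estimates behind the answer.

### 3.1 Definition and feasibility

**Definition 1.** A *slicer* is a Borel map $f:\mathbb S^{d-1}\to\mathbb S^{d-1}$. Its *energy* is $\mathcal E(f)=\mathbb E|f(\theta)^\top f(\theta')|$. With Lipschitz constants taken in the Euclidean metric, set
$$L_d(C)=\inf\{\operatorname{Lip}(f):\mathcal E(f)\le C\}.$$

The identity map shows that $L_d(\bar C_d)\le1$. Any fixed relative improvement on $\bar C_d$ costs a power of the dimension.

**Theorem 1.**

*(a) Every $L$-Lipschitz slicer satisfies*
$$\mathcal E(f)\ge\sqrt{\frac{2}{\pi d}}\Big(1-\frac{KL}{d^{1/4}}\Big).$$

*(b) For all large $d$, there is a slicer with $\operatorname{Lip}(f)\le6d^{1/4}$ and $\mathcal E(f)\le(2/\pi+o(1))\,d^{-1/2}$.*

*Consequently, for each fixed $\gamma\in(\sqrt{2/\pi},1)$, we have $L_d(\gamma\bar C_d)\asymp d^{1/4}$ as $d\to\infty$.*

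The proof is in Appendix A.2. Part (a) holds for every architecture and every training procedure, including training with the penalized objective of [16]. The map in part (b) is a normalized tensor product of two blocks of input coordinates.

The next result follows $L_d(C)$ down to the smallest admissible value of $C$.

**Theorem 2.** *There is a universal $d_0$ such that, for $d\ge d_0$ and $1/d<C\le 1/(2\sqrt d)$,*
$$c\,\frac{\sqrt{C\log\big(1/(dC^2)\big)}}{C-1/d}\ \le\ L_d(C)\ \le\ K\,\frac{\sqrt{C\log d}}{C-1/d}.$$
*In particular, when $C\le d^{-1/2-\varepsilon}$, the two bounds agree up to a factor depending only on $\varepsilon$.*

The proof is in Appendix A.3. The upper bound splits the coordinates into about $dC$ blocks and applies an $\ell_2$-normalized softmax to each. The two theorems give the following picture.

| Constraint $C$ | Order of $L_d(C)$ | Attained by |
|---|---|---|
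| $C\ge\bar C_d$ | at most $1$ | identity |
| $\gamma\bar C_d$, with $\sqrt{2/\pi}<\gamma<1$ | $d^{1/4}$ | tensor product |
| $d^{-\alpha}$, with $1/2<\alpha<1$ | $\sqrt{d^{\alpha}\log d}$ | blockwise softmax |
| $(1+\delta)/d$, with $0<\delta\le1$ | $\sqrt{d\log d}/\delta$ | softmax |

### 3.2 Inner products of independent directions

Concentration suggests that $f(\theta)^\top f(\theta')$ can behave arbitrarily below the scale $\sqrt\kappa$, with $\kappa$ as in (2). The relevant scale turns out to be $\kappa$. It meets the typical size $d^{-1/2}$ of the inner product when $L\asymp d^{1/4}$.

**Theorem 3.** *Let $X,Y$ be independent centered random vectors with a common covariance $\Sigma\neq0$. Put $Z=X^\top Y$, $a=\mathbb E|Z|$ and $s=\|Z\|_2=|\Sigma|$.*

*(a) If both vectors satisfy $\mathrm P(\kappa)$, then*
$$W_1(Z,sG)\le4\kappa\,\frac{\sqrt{\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma}}{s}.$$
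*For $\Sigma=I_d$, this reads $W_1(Z/\sqrt d,G)\le4\kappa/\sqrt d$.*

*(b) If the vectors have the same law and satisfy $\mathrm{LS}(\kappa)$, then*
$$s^2\le3as+\frac{K\kappa a}{\log(es/a)}.$$

The proof is in Appendix B. Compared with [12, 13], part (a) uses the weaker distance $W_1$, but it assumes no log-concavity.

The condition $\kappa=o(\sqrt d)$ for asymptotic normality cannot be relaxed. Let $u,v$ be independent and uniform on $\mathbb S^{m-1}$. Then $m\,u\otimes v$ is isotropic in dimension $d=m^2$ and satisfies $\mathrm P(K\sqrt d)$, while $Z/\sqrt d$ tends to a product of two independent normal variables. In part (b), the order of the last term, including its logarithm, is attained by the centered slicers of Theorem 2 with $C=d^{-\alpha}$.

## 4 Consequences for Computing DSW

### 4.1 Results on the value of the distance

A smooth slicer can be feasible and still miss most of the distance. Define
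$$\mathrm{DSW}_p^p(\mu,\nu;C,L)=\sup\{\mathbb E\,\Delta(f(\theta)):\ \mathcal E(f)\le C,\ \operatorname{Lip}(f)\le L\},$$
with the value $0$ if no such slicer exists. This is at most $\mathrm{DSW}_p^p(\mu,\nu;C)$.

**Theorem 4.** *Let $15/d\le C\le1/2$.*

*(a) If $L\ge K\sqrt{d\log(1/C)}$, then for all $p\ge1$ and all $\mu,\nu$,*
$$\mathrm{DSW}_p^p(\mu,\nu;C,L)\ge c\,\mathrm{DSW}_p^p(\mu,\nu;C).$$

*(b) If $\nu$ is a translate of $\mu$, then for every $L$,*
$$\mathrm{DSW}_2^2(\mu,\nu;C,L)\le\Big(3C^{1/4}+\frac{9L}{\sqrt{d\log(1/C)}}\Big)\mathrm{DSW}_2^2(\mu,\nu;C).$$

The proof is in Appendix A.4. As $C\to0$ in this range, the order $\sqrt{d\log(1/C)}$ is therefore necessary and sufficient for a fixed fraction of $\mathrm{DSW}_2$ on all pairs. For example, at $C=\bar C_d$ feasibility needs only $L=1$, whereas recovering the distance needs $L\asymp\sqrt{d\log d}$.

### 4.2 Results on one-layer slicers

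The experiments of [16, Appendix F] use a single layer with normalized output. When that layer is affine, no assumption on its Lipschitz constant is needed.

**Theorem 5.** *Let $f(\theta)=(A\theta+b)/|A\theta+b|$ almost everywhere, where $(A,b)\ne(0,0)$. Then*
$$\mathcal E(f)\ge(1-24d^{-1/4})\,\bar C_d .$$

The proof is in Appendix A.5. With this architecture and large $d$, the regularizer can prevent the directions from collapsing. It cannot bring their law near an orthonormal basis, however heavily it is weighted.

## 5 Conclusion

We have quantified what is lost when the Borel maps in DSW are replaced by Lipschitz networks. Improving on uniform diversity takes $L\asymp d^{1/4}$. Reaching $C=d^{-\alpha}$, for $1/2<\alpha<1$, takes $L\asymp\sqrt{d^\alpha\log d}$. Recovering a fixed fraction of the distance takes $L\asymp\sqrt{d\log(1/C)}$. These are high-dimensional statements, and we have not optimized the constants.

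One gap remains. For $C=d^{-1/2-o(1)}$ below the range of Theorem 1(b), our bounds on $L_d(C)$ can differ by a factor of order $\sqrt{\log d}$. We do not know the true order there.

---

# Supplement to "Lipschitz Slicers and Applications to Distributional Sliced-Wasserstein"

Appendix A proves the results on slicers. Appendix B proves Theorem 3, and uses only Lemmas 1 and 2 from Appendix A.

## A Proofs

### A.1 Three lemmas

**Lemma 1.** *If $X,Y$ are independent, identically distributed and integrable, then $\mathbb E|X^\top v|\le|v|\,(\mathbb E|X^\top Y|)^{1/2}$ for every $v$.*

*Proof.* Let $\tilde X=\operatorname{sign}(X^\top v)X$, and define $\tilde Y$ likewise. Then $\mathbb E|X^\top v|=v^\top\mathbb E\tilde X$, and $|\mathbb E\tilde X|^2=\mathbb E\tilde X^\top\tilde Y\le\mathbb E|X^\top Y|$. ∎

The next lemma is due to Courtade, Fathi and Pananjady [8]. We repeat the argument because our laws need not have densities.

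**Lemma 2.** *Let $X$ be centered, with covariance $\Sigma$, and satisfy $\mathrm P(\kappa)$. There is a random matrix $\tau=\tau(X)$ with $\mathbb E\tau=\Sigma$ such that, for every $i$ and every $C^1$ function $F$ with bounded gradient,*
$$\mathbb E[X_iF(X)]=\sum_l\mathbb E[\tau_{il}\,\partial_lF(X)],\qquad\sum_l\mathbb E\tau_{il}^2\le\kappa\,\Sigma_{ii}.$$

*Proof.* We have $|\mathbb E X_iF(X)|\le\sqrt{\kappa\Sigma_{ii}}\,\|\nabla F(X)\|_2$. The Riesz representation theorem on the closure of the gradients gives row $i$ of $\tau$. Linear $F$ give $\mathbb E\tau=\Sigma$. ∎

For $\beta>0$, define the normalized softmax $S:\mathbb R^n\to\mathbb S^{n-1}$ by
$$S_i(x)=e^{\beta x_i}\Big/\Big(\sum_je^{2\beta x_j}\Big)^{1/2}.$$

**Lemma 3.** *The map $S$ is $\beta$-Lipschitz. Let $2\le n\le d$, $0<\epsilon\le1$ and $\beta=16\sqrt{2d\log(2n)}/\epsilon$. When $S$ is evaluated on $n$ coordinates of $\theta$,*
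$$\mathbb E\big[|S|_1/|S|_\infty\big]\le1+\epsilon,\qquad\text{and hence}\qquad\mathbb ES_i\le(1+\epsilon)/n .$$

*Proof.* The Jacobian is $\beta(I-SS^\top)\operatorname{diag}(S)$, which has operator norm at most $\beta$.

Put $J(x)=\sum_{i\le n}e^{x_i-\max_{j\le n}x_j}-1$, so that $|S|_1/|S|_\infty=1+J(\beta\theta)$. Let $g=R\theta$ be standard Gaussian in $\mathbb R^d$, with $R$ independent of $\theta$, and let $b=\beta/\sqrt{2d}$. The function $t\mapsto J(t\theta)$ is nonnegative and nonincreasing on $(0,\infty)$, and $\mathbb P(R\le\sqrt{2d})\ge1/2$. Thus $\mathbb EJ(\beta\theta)\le2\,\mathbb EJ(bg)$.

Condition on $M_i=\max_{j\le n,\,j\ne i}g_j=t$. If $t\le b/2$, then
$$\mathbb E\big[e^{b(g_i-t)};\,g_i<t\big]=\phi(t)\int_0^\infty e^{-(b-t)u-u^2/2}\,du\le2\phi(t)/b .$$
If $t>b/2$, the same expectation is at most $\mathbb P(g_i>b/4)+e^{-b^2/4}\le2e^{-b^2/32}$. Moreover,
$$\sum_i\mathbb E\phi(M_i)=\sum_i\mathbb E[g_i;\,g_i>M_i]=\mathbb E\max_{i\le n} g_i\le\sqrt{2\log n}.$$
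Therefore $\mathbb EJ(bg)\le2\sqrt{2\log n}/b+2ne^{-b^2/32}\le\epsilon/2$. The last assertion follows from symmetry and $|S|_\infty\le1$. ∎

We also use the following notation. For an $L$-Lipschitz slicer $f$, put $m=\mathbb Ef(\theta)$, $X=f(\theta)-m$ and $Y=f(\theta')-m$. Take $\kappa$ from (2), and $\Sigma,a,s$ from Theorem 3.

The variable $f(\theta)^\top f(\theta')$ has mean $|m|^2$. Subtracting its two conditional means and adding its mean gives $X^\top Y$. Hence
$$|m|^2\le\mathcal E(f),\qquad a\le4\mathcal E(f),\qquad\sqrt d\,s\ge\operatorname{tr}\Sigma=1-|m|^2. \tag{4}$$

### A.2 Proof of Theorem 1

(a) Put $\rho=(\kappa\sqrt d)^{1/2}\le\sqrt2\,L/d^{1/4}$. We may assume that $\mathcal E(f)\le d^{-1/2}$ and that $\rho$ is below a small universal constant, since otherwise the claim is trivial.

Write $b=|m|^2\le d^{-1/2}$. From $1/2\le\operatorname{tr}\Sigma\le d\kappa$ we get $d^{-1/2}\le2\rho^2$, so $b\le2\rho^2$. Theorem 3(b) and (4) give $s^2\le12s/\sqrt d+K\rho^2/d$, so $s\le K/\sqrt d$.

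Choose coordinates in which $\Sigma=\operatorname{diag}(\lambda_i)$, and let $I=\{i:\lambda_i\le1/(\rho d)\}$. Decompose
$$f(\theta)^\top f(\theta')=b+Z_0+Z_1+m^\top(X+Y),\qquad Z_0=\sum_{i\in I}X_iY_i,\quad Z_1=\sum_{i\notin I}X_iY_i .$$
The last term has $L^2$ norm at most $\sqrt{2\kappa b}\le\sqrt2\rho/\sqrt d$.

*Small eigenvalues.* Since $\sum_{i\notin I}\lambda_i\le\rho ds^2\le K\rho$, we have
$$s_0:=\|Z_0\|_2\ge\frac{1}{\sqrt d}\sum_{i\in I}\lambda_i\ge\frac{1-K\rho}{\sqrt d}\ge\frac1{2\sqrt d}.$$
The coordinates in $I$ still satisfy $\mathrm P(\kappa)$. Theorem 3(a) gives $W_1(Z_0,s_0G)\le8\kappa/\sqrt\rho\le8\rho/\sqrt d$. As $\mathbb E|b+s_0G|\ge s_0\mathbb E|G|$,
$$\mathbb E|b+Z_0|\ge\sqrt{2/(\pi d)}-K\rho/\sqrt d. \tag{5}$$

*Large eigenvalues.* We show that $Z_1$ cannot cancel this contribution. Let $t=\rho/\sqrt d$ and $\xi(z)=z/\sqrt{z^2+t^2}$. Then $|\xi|\le1$, $|\xi'|\le1/t$ and $z\xi(z)\ge|z|-t$. Lemma 2, applied with $Y$ fixed, gives
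$$\mathbb E[Z_1\xi(b+Z_0)]=\mathbb E[B\,\xi'(b+Z_0)],\qquad B=\sum_{i\notin I,\ l\in I}\tau_{il}(X)Y_iY_l .$$
Given $X$, the quadratic form $B$ has mean zero. Also $\lambda_l\le\lambda_i$ in this sum. The Poincaré inequality for $Y$ therefore yields
$$\mathbb EB^2\le\kappa\sum_{i\notin I,\ l\in I}(\lambda_i+\lambda_l)\,\mathbb E\tau_{il}^2\le2\kappa^2s^2 .$$
Thus $|\mathbb E[Z_1\xi(b+Z_0)]|\le\sqrt2\kappa s/t\le K\rho/\sqrt d$. Combining the estimates,
$$\mathcal E(f)\ge\mathbb E\big[f(\theta)^\top f(\theta')\,\xi(b+Z_0)\big]\ge\mathbb E|b+Z_0|-K\rho/\sqrt d .$$
Together with (5), this proves (a).

(b) Let $n=\lfloor\sqrt{d-1}\rfloor$ and $r=\frac12\sqrt{n/d}$. Let $u,v\in\mathbb R^n$ be disjoint blocks of coordinates of $\theta$. Define
$$F=\frac{u}{\max(|u|,r)}\otimes\frac{v}{\max(|v|,r)},\qquad f=\frac{(F,\,1-|F|)}{|(F,\,1-|F|)|}\in\mathbb R^{n^2+1}\subseteq\mathbb R^d .$$
Each factor of $F$ is $1/r$-Lipschitz and has norm at most one. The vector $(F,1-|F|)$ is then $2/r$-Lipschitz, and its norm is at least $1/\sqrt2$. Normalization is $1/t$-Lipschitz on $\{|x|\ge t\}$. Hence $\operatorname{Lip}(f)\le2\sqrt2/r\le6d^{1/4}$ for large $d$.

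The variable $|u|^2$ has mean $n/d$ and variance at most $2n/d^2$. By Chebyshev's inequality, the coordinate $1-|F|$ is nonzero with probability $O(1/n)$. The directions $u/|u|$ and $v/|v|$ are independent and uniform on $\mathbb S^{n-1}$. Therefore
$$\mathcal E(f)\le\bar C_n^{\,2}+O(n^{-2})=(2/\pi+o(1))\,d^{-1/2}.$$
This proves (b). ∎

### A.3 Proof of Theorem 2

Write $C=(1+\delta)/d$.

**Upper bound.** A slicer with nonnegative coordinates has energy $|\mathbb Ef|^2$.

If $\delta\le15$, take $f=S$ from Lemma 3, with $n=d$ and $\epsilon=\delta/15$. Then $\mathcal E(f)\le(1+\epsilon)^2/d\le C$ and $\operatorname{Lip}(f)\le K\sqrt{d\log d}/\delta$.

If $\delta>15$, take $k=\lfloor dC/8\rfloor\ge dC/16$ disjoint blocks of $n=\lfloor d/k\rfloor$ coordinates. Apply $S/\sqrt k$ with $\epsilon=1$ to each block, and pad with zeros. Then $\mathcal E(f)\le4/n\le8k/d\le C$. Since the blocks are disjoint, $\operatorname{Lip}(f)\le\beta/\sqrt k\le K\sqrt{(\log d)/C}$.

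In both cases the Lipschitz constant is at most $K\sqrt{C\log d}/(C-1/d)$.

**Lower bound.** Let $f$ be $L$-Lipschitz with $\mathcal E(f)\le C$. We distinguish three ranges.

*Case 1: $C\ge1/(48\sqrt d)$.* For large $d$, the claimed bound has order $d^{1/4}$. It follows from Theorem 1(a), because $1/2<\sqrt{2/\pi}$.

*Case 2: $5/(4d)\le C\le1/(48\sqrt d)$.* By (4), $s\ge1/(2\sqrt d)$ and $a\le4C\le s/6$. Theorem 3(b) then gives
$$\frac{L^2}{d-1}=\kappa\ge c\,\frac{s^2}{a}\log\frac{es}{a}\ge\frac{c}{dC}\log\frac1{dC^2}.$$
This suffices, since $C-1/d\ge C/5$.

*Case 3: $\delta\le1/4$.* Here the constraint forces separated values, and we use isoperimetry in the spirit of [17, 18]. Let $V=|f(\theta)^\top f(\theta')|$, $q=\mathbb P(V\ge2/3)$ and $q'=\mathbb P(V\ge1/3)$.

By (1), $\mathbb EV^2\ge1/d$ and $\mathbb E[V(1-V)]\le\delta/d$. We have $V^2\le2V(1-V)$ on $\{V<2/3\}$, and $V(1-V)\ge2/9$ on $\{1/3\le V\le2/3\}$. Hence
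$$q\ge\frac{1-2\delta}{d}\ge\frac1{2d},\qquad q'-q\le\frac{9\delta}{2d},\qquad q'\le3C\le\frac12 .$$

The manifold $\mathbb S^{d-1}\times\mathbb S^{d-1}$ has Ricci curvature $d-2$. By the Bakry–Ledoux inequality [3], the $r$-neighborhood $A_r$ of a Borel set $A$ satisfies
$$\Phi^{-1}(\mathbb P(A_r))\ge\Phi^{-1}(\mathbb P(A))+r\sqrt{d-2}.$$
The function $V$ is $\sqrt2L$-Lipschitz on this manifold. Also $(\Phi^{-1})'\le Kd/\sqrt{\log d}$ on $[1/(2d),1/2]$. Taking $A=\{V\ge2/3\}$ gives
$$\frac{\sqrt{d-2}}{3\sqrt2L}\le\Phi^{-1}(q')-\Phi^{-1}(q)\le\frac{K\delta}{\sqrt{\log d}}.$$
Thus $L\ge c\sqrt{d\log d}/\delta$, which is the claim in this range. ∎

### A.4 Proof of Theorem 4

(a) Fix $\sigma\in\mathbb M_C$ with $\int\Delta\,d\sigma>0$. We extract a well-conditioned weighted family of directions from $\sigma$, and then select among them with a softmax.

*Choosing the directions.* Put $U(v)=C+\int|v^\top v'|\,d\sigma(v')$. Then $\int U\,d\sigma\le2C$, and $C\le U\le2\sqrt C$ by Lemma 1.

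Draw $N=\lceil1/(16C)\rceil$ independent directions $v_i\sim\sigma$. Independently for each $i$, set $w_i=U(v_i)$ with probability $C/U(v_i)$, and $w_i=0$ otherwise. Thus $\mathbb E[w_i\mid v_i]=C$. Call $i$ *good* if $w_i>0$ and
$$\sum_{j\ne i}w_j|v_i^\top v_j|\le w_i/2,\qquad\sum_{j\ne i}w_j\le1,\qquad\sum_{j\ne i}w_j^2\le C .$$
Given $(v_i,w_i)$ with $w_i>0$, Markov's inequality bounds the three failure probabilities by $1/8$, $1/16$ and $1/8$. Hence some outcome satisfies
$$\sum_{i\text{ good}}w_i\Delta(v_i)\ge\frac{NC}{2}\int\Delta\,d\sigma\ge\frac1{32}\int\Delta\,d\sigma. \tag{6}$$
Fix this outcome and discard the indices that are not good. At least one index remains, so $\sum w_i\le3$ and $\sum w_i^2\le5C$.

*Building the slicer.* Let $n=\lceil15/C\rceil\le\min(d,16/C)$. Partition $\{1,\dots,n\}$ into one group of size $\lfloor w_i/C\rfloor$ for each good $i$, and singletons. The squared group sizes sum to at most $5/C+n\le4n/3$.

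Form a matrix $B$ with one unit column per group. The group of $i$ receives $v_i$. The remaining groups receive orthonormal vectors orthogonal to all good $v_i$, which is possible since there are at most $d$ groups. Write the entrywise absolute value of $B^\top B$ as $I+O$. The first condition for goodness and the Schur test give $\|O\|_{\rm op}\le1/2$. In particular, $\frac12I\preceq B^\top B\preceq\frac32I$.

Take $S$ from Lemma 3 with $\epsilon=1/18$. Let $x$ be the unit vector whose entries are the Euclidean norms of $S$ on the groups. Let $\chi$ equal $1$ on $[0,0.8]$, equal $0$ on $[0.9,1]$, and be linear in between. With the positive part taken coordinatewise, set
$$y=\chi(|x|_\infty)\,x+\big(1-\chi(|x|_\infty)\big)(2x-\mathbf 1)_+,\qquad f=By/|By| .$$
Then $0\le y\le x$ coordinatewise and $|y|\ge0.6$. Each of the maps $S\mapsto x\mapsto y\mapsto f$ has a universal Lipschitz constant. Hence $\operatorname{Lip}(f)\le K\sqrt{d\log(1/C)}$.

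*Energy.* Each entry of $\mathbb Ey$ is at most $19/(18n)$ times the size of its group, so $|\mathbb Ey|^2\le1.5/n$. Since $|By|^2\ge0.18$,
$$\mathcal E(f)\le\frac{(\mathbb Ey)^\top(I+O)\,\mathbb Ey}{0.18}\le\frac{12.5}{n}\le C .$$

*Value.* If $|S|_\infty<0.9$, then $|S|_1/|S|_\infty-1>1/9$, which has probability at most $1/2$. By symmetry, each of the disjoint events $\{S_j\ge0.9\}$ has probability at least $1/(2n)$. On such an event, $y$ has a single nonzero entry, so $f$ equals the column of the group containing $j$. The group of $i$ is therefore selected with probability at least $\lfloor w_i/C\rfloor/(2n)\ge w_i/64$.

By (6), $\mathbb E\Delta(f(\theta))\ge2^{-11}\int\Delta\,d\sigma$. Taking the supremum over $\sigma$ proves (a).

(b) By rotating and scaling, assume that the translation vector is $e_1$, so that $\Delta(v)=v_1^2$. Give mass $\sqrt{C/2}$ to $e_1$ and spread the rest evenly on $e_2,\dots,e_d$. This measure has energy at most $C/2+1/(d-1)\le C$. Hence $\mathrm{DSW}_2^2(\mu,\nu;C)\ge\sqrt{C/2}$.

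Now let $f$ be $L$-Lipschitz with $\mathcal E(f)\le C$. Put $h=|f_1(\theta)|$ and $F=(h-C^{1/4})_+$. Lemma 1 gives $\mathbb EF\le\mathbb Eh\le\sqrt C$, so $\mathbb P(F\ne0)\le C^{1/4}$. Applying (3) to $F^{3/2}$ gives
$$\mathbb EF^3\le\frac{18\kappa\,\mathbb EF}{\log(1/C)}.$$
We have $h^2\le2C^{1/4}h+F^2$, $(\mathbb EF^2)^2\le\mathbb EF\,\mathbb EF^3$ and $\kappa\le2L^2/d$. Therefore
$$\mathbb Eh^2\le\sqrt C\Big(2C^{1/4}+\frac{6L}{\sqrt{d\log(1/C)}}\Big).$$
Dividing by $\sqrt{C/2}$ proves (b). ∎

### A.5 Proof of Theorem 5

Write $\mathcal E=\mathcal E(f)$, and assume $\mathcal E\le\bar C_d\le d^{-1/2}$. Let $V=A\theta+b$ and $r=|V|$, scaled so that $\mathbb Er^2=1$. Primes denote independent copies, and $U=V^\top V'$.

Every affine function $h$ of $\theta$ satisfies $\mathbb Eh^4\le3(\mathbb Eh^2)^2$. Applying this in each variable, with Minkowski's inequality, gives $\mathbb EU^4\le9(\mathbb EU^2)^2$. By Hölder's inequality, $\|h\|_2^2\le3\|h\|_1^2$ and $\|U\|_2\le3\|U\|_1$.

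Take $h=V^\top v$ with $|v|=1$. The Cauchy–Schwarz inequality and Lemma 1 give
$$\|h\|_2^2\le3\,\mathbb E[|h|/r]\,\mathbb E[|h|r]\le3\sqrt{\mathcal E}\,\|h\|_2 .$$
Thus $|A^\top v|^2/d+(b^\top v)^2\le9\mathcal E$ for every unit $v$. It follows that $|b|^2\le9\mathcal E$ and $\|A\|_{\rm op}^2\le9d\mathcal E$.

The Poincaré inequality now gives $\operatorname{Var}r\le12\mathcal E$, so $\operatorname{Var}(rr')=1-(1-\operatorname{Var}r)^2\le25\mathcal E$. Since $\mathcal E=\mathbb E[|U|/(rr')]$ and $\mathbb Err'\le1$,
$$\|U\|_1^2\le\mathcal E\,\mathbb E[|U|rr']\le\mathcal E\,\|U\|_1\big(1+15\sqrt{\mathcal E}\big).$$

On the other hand, $(A\theta)^\top A\theta'$ is the part of $U$ that is odd in both variables. Hence
$$\|U\|_1\ge\mathbb E|\theta^\top A^\top A\theta'|=\bar C_d\,\mathbb E|A^\top A\theta'|\ge\bar C_d\,\mathbb E|A\theta'|^2=\bar C_d(1-|b|^2).$$
Combining the two bounds gives
$$\mathcal E\ge\bar C_d\,\frac{1-9\mathcal E}{1+15\sqrt{\mathcal E}}\ge\bar C_d\,(1-24d^{-1/4}),$$
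as claimed. ∎

## B Inner Products of Independent Random Vectors

Throughout this appendix we restrict to the range of $\Sigma$, and choose coordinates in which $\Sigma=\operatorname{diag}(\lambda_i)$ with all $\lambda_i>0$.

### B.1 Proof of Theorem 3(a)

As in [13], we apply a Stein kernel of one factor to the bilinear form. Put $\lambda=\|\Sigma\|_{\rm op}$, and let $h$ be smooth and $1$-Lipschitz. By [7, Lemma 2.4] and scaling, the equation
$$s^2u'(z)-zu(z)=h(z)-\mathbb Eh(sG)$$
has a solution with $|u'|\le1/s$ and $|u''|\le2/s^2$.

Lemma 2 gives $\mathbb E[Zu(Z)]=\mathbb E[Y^\top\tau Y\,u'(Z)]$, where $\tau=\tau(X)$. It also gives $\mathbb E|\tau|^2\le\kappa\operatorname{tr}\Sigma$ and $\mathbb E\operatorname{tr}(\tau\Sigma)=s^2$. With $\psi(x)=\mathbb Eu'(x^\top Y)$, it follows that
$$\mathbb Eh(sG)-\mathbb Eh(Z)=\mathbb E\big[(Y^\top\tau Y-\operatorname{tr}(\tau\Sigma))\,u'(Z)\big]+\operatorname{Cov}\big(\operatorname{tr}(\tau\Sigma),\psi(X)\big).$$

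For the first term, the Poincaré inequality for $Y$ gives $\operatorname{Var}(Y^\top\tau Y\mid X)\le4\kappa\lambda|\tau|^2$. That term is therefore at most $2\kappa\sqrt{\lambda\operatorname{tr}\Sigma}/s$ in absolute value.

For the second term, we have only the crude bound $\|\operatorname{tr}(\tau\Sigma)\|_2\le s\sqrt{\kappa\operatorname{tr}\Sigma}$. It suffices because $\psi$ is nearly constant. Indeed,
$$|\nabla\psi(x)|=\sup_{|v|=1}\mathbb E[v^\top Y\,u''(x^\top Y)]\le2\sqrt\lambda/s^2,$$
so $\operatorname{Var}\psi(X)\le4\kappa\lambda/s^4$. The covariance is thus also at most $2\kappa\sqrt{\lambda\operatorname{tr}\Sigma}/s$ in absolute value. Taking the supremum over $h$ completes the proof. ∎

### B.2 Proof of Theorem 3(b)

We bound the fourth cumulant tensor by testing it against cubic polynomials whose value and gradient have mean zero. These are Appell polynomials, which also appear in recent work on log-concave measures [4]. Iterating a functional inequality over successive derivatives is classical [1, 11].

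Put $\eta=a/s\in(0,1]$ and $\Lambda(t)=\log(e/t)$. We may assume that
$$\kappa a\le s^2\Lambda(\eta), \tag{7}$$
since otherwise the claim holds with $K=1$.

**Step 1: polynomials on small events.** For a tensor-valued polynomial $H$, let
$$M_q(H)=\sup_{\mathbb P(A)\le q}\|H(X)\mathbf 1_A\|_2 .$$
For $0<q<1$, we claim that
$$M_q(H)\le q^{1/4}\|H(X)\|_2+2\sqrt{\frac{\kappa}{\log(1/q)}}\;M_{\sqrt q}(\nabla H). \tag{8}$$
Assume that $t=q^{-1/4}\|H(X)\|_2$ is positive, as otherwise there is nothing to prove. The function $F=(|H|-t)_+$ satisfies $|\nabla F|\le|\nabla H|\mathbf 1_{\{|H|\ge t\}}$, and $\mathbb P(|H(X)|\ge t)\le\sqrt q$. Now (8) follows from (3) and $|H|\le t+F$.

Let $P$ be a polynomial with $\mathbb EP(X)=0$ and $\mathbb E\nabla P(X)=0$, and put $D=\|\nabla^2P(X)\|_2$. The Poincaré inequality gives $\|\nabla P(X)\|_2\le\sqrt\kappa D$ and $\|P(X)\|_2\le\kappa D$. For $q\le1/2$, apply (8) to $P$ and then to $\nabla P$. For $q>1/2$, use the bound on $\|P(X)\|_2$. In both cases,
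$$M_q(P)\le K\kappa D/\Lambda(q),\qquad0<q\le1. \tag{9}$$

**Step 2: correlation with linear functions.** For $y\ne0$, define
$$a(y)=\|X^\top y\|_1,\qquad s(y)=\|X^\top y\|_2,\qquad\eta(y)=\frac{a(y)}{s(y)},\qquad\omega(y)=\frac{s(y)}{\Lambda(\eta(y))}.$$
Set $a(0)=s(0)=\omega(0)=0$.

The event $\{|X^\top y|>s(y)\}$ has probability at most $\eta(y)$. Its complement contributes at most $\eta(y)s(y)^2$ to $\mathbb E(X^\top y)^2$. Splitting along this event and using (9),
$$\big|\mathbb E[X^\top y\,P(X)]\big|\le s(y)\Big(M_{\eta(y)}(P)+\sqrt{\eta(y)}\,\kappa D\Big)\le K\kappa D\,\omega(y). \tag{10}$$

**Step 3: averaging over $y$.** By Lemma 1, the norm $y\mapsto a(y)$ is $\sqrt a$-Lipschitz. Its mean under $Y$ is $a$. Let $w=\mathbb Ea(Y)^2$. The Poincaré inequality for $a(\cdot)^{3/2}$ and the Cauchy–Schwarz inequality give
$$\mathbb Ea(Y)^3\le aw+\tfrac94\kappa a^2,\qquad w^2\le a\,\mathbb Ea(Y)^3 .$$
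Hence $w\le a^2+\frac32a\sqrt{\kappa a}$. By (7), this is at most $K\sqrt\eta\,s^2$.

Distinguishing the cases $\eta(y)\le\eta^{1/8}$ and $\eta(y)>\eta^{1/8}$, we have
$$\omega(y)^2\le\frac{64\,s(y)^2}{\Lambda(\eta)^2}+\eta^{-1/4}a(y)^2 .$$
Since $\mathbb Es(Y)^2=s^2$, we conclude that
$$\mathbb E\omega(Y)^2\le Ks^2/\Lambda(\eta)^2. \tag{11}$$

**Step 4: the fourth cumulant.** Define the symmetric tensor
$$Q_{ijkl}=\mathbb E[X_iX_jX_kX_l]-\Sigma_{ij}\Sigma_{kl}-\Sigma_{ik}\Sigma_{jl}-\Sigma_{il}\Sigma_{jk}.$$
Fix $y$, and put
$$T_{jkl}=\frac{\sum_iy_iQ_{ijkl}}{\lambda_j+\lambda_k+\lambda_l},\qquad R(y)=\sum_{j,k,l}(\lambda_j+\lambda_k+\lambda_l)\,T_{jkl}^2,$$
$$P(x)=\sum_{j,k,l}T_{jkl}\big(x_jx_kx_l-3\Sigma_{jk}x_l-\mathbb E[X_jX_kX_l]\big).$$
Since $T$ is symmetric, direct calculation gives
$$\mathbb EP(X)=0,\qquad\mathbb E\nabla P(X)=0,\qquad D^2=12R(y),\qquad\mathbb E[X^\top y\,P(X)]=R(y).$$
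Thus (10) gives $R(y)\le K\kappa^2\omega(y)^2$. Averaging over $Y$ and using the symmetry of $Q$,
$$\mathbb ER(Y)=\sum_{i,j,k,l}\frac{\lambda_i\,Q_{ijkl}^2}{\lambda_j+\lambda_k+\lambda_l}\ge\sum_{i,j,k,l}\frac{\lambda_i\,Q_{ijkl}^2}{\lambda_i+\lambda_j+\lambda_k+\lambda_l}=\frac{|Q|^2}4 .$$
Together with (11), this shows that $|Q|\le K\kappa s/\Lambda(\eta)$.

Finally, $(\mathbb EZ^4)^{1/2}=|\mathbb EX^{\otimes4}|\le3s^2+|Q|$. Hölder's inequality gives $s^3\le a\,(\mathbb EZ^4)^{1/2}$. Dividing by $s$ yields
$$s^2\le3as+\frac{K\kappa a}{\Lambda(\eta)},$$
which is the conclusion of part (b). ∎
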